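# Uniformly Accurate Random Features for Stationary Kernels on Non-compact Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random features reduce Gaussian process models to linear ones and always produce positive semi-definite kernel matrices. On non-compact symmetric spaces, which include hyperbolic spaces and spaces of positive definite matrices, the standard random Fourier features can be trusted only near a base point, because their variance is unbounded. We remove this limitation in every rank and for every continuous stationary kernel. For the kernels to which Fourier features apply, including heat and Matérn kernels, we give explicit unbiased features with (i) the smallest possible worst-case variance and (ii) an operation count that does not depend on the evaluation point. For general stationary kernels, we show that a series expansion of this kind need not exist. We replace it by random theta functions, which have uniformly bounded variance and can be evaluated in time polynomial in the distance from the base point.

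## 1 Introduction

Azangulov et al. (2024) developed computational methods for Gaussian processes on non-compact symmetric spaces. Their central tool extends the random Fourier features of Rahimi and Recht (2007): the kernel is written as an average over Helgason's plane waves, which is then estimated by Monte Carlo. On hyperbolic space, such features were also proposed by Yu and De Sa (2023). With $L$ features, the standard deviation is of order $L^{-1/2}$ on compact sets, but is provably unbounded on the whole space. We know of no published construction that overcomes this. The manifold random features of Parashar et al. (2026), for instance, treat non-compact spaces by restricting to a ball.

The cause is geometric. At a distant point, almost all plane waves are negligible, and the remaining few are exponentially large. Bounded variance alone is easy to restore, since a sample of the Gaussian process is itself a feature. The difficulty is to evaluate a feature one point at a time, at a cost that does not grow like the volume of the region containing the data. We give two constructions, both valid in any rank.

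1. For all kernels covered by Fourier features, Theorem 4 gives an explicit unbiased estimator with standard deviation exactly $L^{-1/2}$ at every pair of points. This constant is optimal. The number of operations is independent of the location and polynomial in the inverse accuracy and the bandwidth. Corollary 9 removes the dependence on the bandwidth, at the price of an arbitrarily small bias.
2. For all continuous stationary kernels, Theorem 13 gives unbiased features with standard deviation at most $\sqrt{3/L}$ everywhere. It also gives root-mean-square error $2/\sqrt L$ in time polynomial in $L$ and in the distance from the base point, uniformly in the kernel.

Our exactly unbiased features are infinite series, which we evaluate to a prescribed accuracy. The cost bounds concern a fixed space and are not polynomial in its dimension. The second construction starts from a random seed whose law depends on the kernel, and we do not show that this law can be sampled efficiently.

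**Notation.** We normalize $k(x,x)=1$. A kernel of variance $\sigma^2$ is handled by multiplying features by $\sigma$. A *feature* is a random function $\phi:X\to\mathbb C$. Independent copies give the positive semi-definite estimator

$$\hat k_L(x,y)=\frac1L\sum_{l=1}^L\phi_l(x)\overline{\phi_l(y)}.$$

The *bias* of $\phi$ is $\sup_{x,y}|\mathbb E\,\phi(x)\overline{\phi(y)}-k(x,y)|$. If $\sup_x\mathbb E|\phi(x)|^4\le3$, then $\operatorname{Var}\hat k_L\le3/L$. If also the bias is at most $L^{-1/2}$, the root-mean-square error is at most $2/\sqrt L$. Random variables in an infinite family are drawn on first use and stored. The symbols $\lesssim$ and $O(\cdot)$ hide factors that depend only on $X$.

## 2 Stationary Kernels and Random Fourier Features

Let $X=G/H$, where $G$ is a connected semi-simple Lie group with finite center and $H$ is a maximal compact subgroup. We may assume that $G$ is a product of non-compact simple groups. Write $o=eH$, let $d$ be the geodesic distance, and let $n$ and $r$ be the dimension and rank of $X$. The Iwasawa decomposition $G=NAH$ defines $a:X\to\mathfrak a$ by $x\in N\exp(a(x))\,o$. Let $\rho$ be the half-sum of the positive roots, counted with multiplicity.

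**Result 1.** *Every continuous stationary kernel has the form $k=\int\pi^{(\lambda)}\,d\mu_k(\lambda)$, where $\mu_k$ is a probability measure on the positive semi-definite zonal spherical functions. These are given by*

$$\pi^{(\lambda)}(x,y)=\int_H e^{(i\lambda+\rho)a(hx)}\,e^{(-i\lambda+\rho)a(hy)}\,dh,\tag{1}$$

*with $\lambda\in\mathfrak a^*_{\mathbb C}$ and $|\operatorname{Im}\lambda|\le|\rho|$.*

*Proof.* Yaglom (1961, Theorem 6), Helgason (1994, Chapter III, Theorem 1.1), and Helgason (2000, Chapter IV, Theorem 8.1). ∎

We call $k$ *tempered* if $\mu_k$ is carried by the real space $\mathfrak a^*\cong\mathbb R^r$. Square-integrable kernels, including heat and Matérn kernels, are tempered. The theorem we improve is the following.

**Result 2.** *For tempered $k$, the feature $e^{(i\lambda+\rho)a(hx)}$, with $\lambda\sim\mu_k$ and $h$ uniform on $H$, is unbiased. On each compact set $U$, the standard deviation of $\hat k_L$ is at most $C_U/\sqrt L$. On $X$ it is unbounded for every $L$.*

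*Proof.* Azangulov et al. (2024, Section 3.3). ∎

## 3 Explicit Features for Tempered Kernels

Our strategy is to reorganize the plane waves into wavelets, so that each point interacts with only a few of them. Wavelets on nilpotent groups with one dilation parameter are well studied (Geller and Mayeli, 2006; van Velthoven, 2021). In rank $r$ there are $r$ independent scales. We separate them by filtering along one-parameter subgroups, in the spirit of the multi-parameter Littlewood–Paley theory of Christ (1992).

### 3.1 A Localized Expansion

Let $V$ be the nilpotent group opposite to $N$, of dimension $m=n-r$. The group $VA$ acts simply transitively on $X$. For $u\in V$, put

$$E_x(\lambda,u)=e^{(i\lambda+\rho)a(u^{-1}x)}.$$

With suitably normalized Haar measure, the standard change of variables from $H$ to $V$ (Helgason, 2000, Chapter I, Theorem 5.20) turns (1) into

$$\pi^{(\lambda)}(x,y)=\int_V E_x(\lambda,u)\,E_y(-\lambda,u)\,du.\tag{2}$$

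We use exponential coordinates on $V$, in a basis of root vectors ordered by height. Write $|u|$ for the largest coordinate in absolute value.

To separate locations, note that the $i$th coordinate of $\gamma^{-1}u$ is $u_i-\gamma_i$ plus a polynomial in earlier coordinates. The sets $\gamma Q$, with $\gamma\in\exp\mathbb Z^m$ and $Q=\exp[0,1)^m$, therefore partition $V$. The tile containing a point is found one coordinate at a time.

To separate scales, let $\alpha_1,\dots,\alpha_r$ be the simple roots, and pick basis vectors $Y_j\in\mathfrak g_{-\alpha_j}$. The Dynkin diagram is bipartite, so the $Y_j$ fall into two classes, within each of which they commute. Number one class first. Define Haar filters

$$D_{j,t}f(u)=\frac12\int_{-1}^1\operatorname{sign}(\tau)\,f\big(u\exp(2^t\tau Y_j)\big)\,d\tau,$$

and for $t\in\mathbb Z^r$ let $T_t=D_{r,t_r}\cdots D_{1,t_1}$. Let $b_t\in A$ satisfy $\operatorname{Ad}(b_t)Y_j=2^{t_j}Y_j$. Finally, put

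$$\mathcal I=\{b_t\gamma:t\in\mathbb Z^r,\ \gamma\in\exp\mathbb Z^m\},\qquad \Psi_x=(T_0E_x)\big|_{\mathfrak a^*\times Q}.$$

**Proposition 3.** *For tempered $k$, with inner products taken in $L^2(\mu_k\times du)$,*

$$k(x,y)=\sum_{z\in\mathcal I}\langle\Psi_{z^{-1}x},\Psi_{z^{-1}y}\rangle.$$

*Proof.* Appendix A.1. ∎

### 3.2 Efficient Sampling and Variance

Let $\mathcal W_z$, $z\in\mathcal I$, be independent circular complex Gaussian white noises on $\mathfrak a^*\times Q$, with control measure $\mu_k\times du$. Define

$$\phi(x)=\sum_{z\in\mathcal I}\int\Psi_{z^{-1}x}\,d\mathcal W_z.\tag{3}$$

In this section, an *operation* is an arithmetic operation, an elementary function, an integer part, a standard random draw, a look-up, or a query for the $\mu_k$-mass of a dyadic box.

**Theorem 4.** *Let $k$ be tempered. The feature (3) is unbiased, and*

$$\operatorname{Var}\hat k_L(x,y)=\frac1L\qquad\text{for all }x,y\in X.$$

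*Let $0<\delta\le1/2$, and let $\Lambda\ge2$ be an integer with $\mu_k([-\Lambda,\Lambda)^r)\ge1-\delta^2/4$. At every $x\in X$, Algorithm 5 computes $\phi_\delta(x)$ with*

$$\mathbb E|\phi(x)-\phi_\delta(x)|^2\le\delta^2$$

*in at most $C(\Lambda/\delta)^p$ operations. Here $C$ depends only on $X$, and $p$ is at most a fixed power of $n$.*

*Proof.* The coefficients decay exponentially in scale and polynomially in location: see Appendix A.1. ∎

For a fixed heat kernel one can take $\Lambda$ proportional to $\sqrt{\log(1/\delta)}$. For a fixed Matérn kernel of smoothness $\nu$, it is proportional to $\delta^{-1/\nu}$. When $k$ is real, $\sqrt2\operatorname{Re}\phi$ is an exact sample from the prior.

**Algorithm 5.** Evaluation of $\phi_\delta(x)$, with parameters $s_0,\varrho,\eta$ chosen in the proof.

1. Write $x=b_tvb\,o$ with $t\in\mathbb Z^r$, $v\in V$, and $b\in\{b_\tau:\tau\in[0,1)^r\}$.
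2. List all $z=b_{t+s}\gamma\in\mathcal I$ with $|s|\le s_0$ and $|b_s^{-1}v^{-1}b_s\gamma|\le\varrho$.
3. Divide $[-\Lambda,\Lambda)^r\times Q$ into dyadic cubes of side $\eta$. Generate the values of $\mathcal W_z$ on these cubes by successive conditional bisection, as in Lévy's construction of Brownian motion.
4. Multiply each value by $\Psi_{z^{-1}x}$ at a corner of its cube, computed by a Riemann sum of mesh $\eta$. Output the sum.

The argument behind the bound of Welch (1974) shows that the variance cannot be improved.

**Proposition 6.** *Let $k$ be tempered. Every unbiased positive semi-definite estimator $\hat k$ of rank at most $L$ satisfies $\sup_{x,y}\operatorname{Var}\hat k(x,y)\ge1/L$.*

*Proof.* Appendix A.1. ∎

### 3.3 Removing the Dependence on the Length Scale

Small length scales make $\Lambda$ large. High frequencies, however, produce only short-range correlations.

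**Result 7.** *If $G$ is simple, $\pi^{(\lambda)}$ is bounded, and $d(x,y)\le2$, then $|\pi^{(\lambda)}(x,y)|\lesssim(1+|\operatorname{Re}\lambda|\,d(x,y))^{-1/2}$.*

*Proof.* Blomer and Pohl (2016, Theorem 2). ∎

We can therefore combine plane waves with the random binning of Rahimi and Recht (2007).

**Lemma 8.** *Let $G$ be simple, let $0<\eta\le1$, and let $\pi^{(\lambda)}$ be positive semi-definite with $|\operatorname{Re}\lambda|\ge\eta^{-7}$. Then $\pi^{(\lambda)}$ has a feature of modulus one and bias $O(\eta)$, computable in $O(1)$ operations.*

*Proof.* Appendix A.2. ∎

**Corollary 9.** *For every tempered $k$ and $0<\varepsilon\le1$, there is a feature with bias at most $\varepsilon$ and $\mathbb E|\phi(x)|^4\le3$. Given one draw from $\mu_k$, it can be evaluated anywhere in $C\varepsilon^{-p}$ operations, where $C$ and $p$ depend only on $X$.*

*Proof.* Draw $\lambda$, and let $\delta\le1/10$ be a small multiple of $\varepsilon$. The function $\pi^{(\lambda)}$ is a product over the simple factors of $G$. Apply Lemma 8 to each factor whose frequency has norm at least $\delta^{-7}$. Apply Algorithm 5, with a point spectral measure, to the product of the others. The product of these independent features has bias $O(\delta)$ and fourth moment at most $2(1+\delta)^4\le3$. ∎

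## 4 Features for General Stationary Kernels

### 4.1 An Obstruction to Series Expansions

Expanding the white noises in Haar bases turns (3) into a series with independent coefficients. At every point, a bounded number of terms carry half of the variance. Without temperedness, this can fail for every series.

**Proposition 10.** *On positive definite $6\times6$ matrices of unit determinant, consider the Bhattacharyya kernel $k(x,y)=\det\big(\tfrac{x+y}2\big)^{-1/2}$. There is $c>0$ such that, for any expansion $k(x,y)=\sum_j\psi_j(x)\overline{\psi_j(y)}$ and any large $R$, some $x$ with $d(o,x)\le R$ satisfies*

$$\sum_{j\in J}|\psi_j(x)|^2<\tfrac12\qquad\text{whenever }|J|\le e^{cR}.$$

*Proof.* Appendix A.3. ∎

We therefore look for structured sums, whose exponentially many terms can be added quickly.

### 4.2 Reduction to Gaussian Unitaries

A *Gaussian* is a function in $L^2(\mathbb R^\ell)$ that is the exponential of a quadratic polynomial. A *Gaussian unitary* is a product of phases, metaplectic operators, and shifts $M_zf(u)=e^{2\pi iz_2\cdot u}f(u-z_1)$. Such an operator maps Gaussians to Gaussians by explicit formulas (Folland, 1989).

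Let $\Sigma_0$ be the restricted root system. Inductively, let $\beta_i$ be the highest root of an irreducible component of $\Sigma_{i-1}$ of largest rank, and let $\Sigma_i$ consist of the roots of $\Sigma_{i-1}$ orthogonal to $\beta_i$. Stop when $\Sigma_q$ is empty. This is Kostant's cascade. For $s\in S=NA$, put $\beta(s)=(\beta_i\,a(so))_{i\le q}$.

**Proposition 11.** *The restriction to $S$ of a separable unitary representation of $G$ is a direct integral of representations of the form*

$$(U(s)f)(t)=J(s,t)\,f(t+\beta_I(s)),\qquad f\in L^2\big(\mathbb R^I;L^2(\mathbb R^\ell)\big).\tag{4}$$

*Here $I\subseteq\{1,\dots,q\}$, $2\ell\le n$, and the $J(s,t)$ are Gaussian unitaries from an explicit finite-dimensional family that depends only on $X$.*

*Proof.* This iterated use of the Stone–von Neumann theorem underlies the theory of rank of Howe and of Salmasian (2007). Appendix A.4 proves the form we need. ∎

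### 4.3 Random Theta Functions

Choose $g\in\mathrm{SL}(2,\mathbb R)^\ell$, using the standard fundamental domain, so that $g^{-1}\mathbb Z^{2\ell}$ is a product of independent Haar-random planar lattices. Let $\omega(g)$ be a corresponding metaplectic operator. With $u,y$ uniform on $[0,1]^\ell$ and $w$ a uniform phase, define

$$\xi(f)=w\sum_{j\in\mathbb Z^\ell}(\omega(g)f)(u+j)\,e^{2\pi ij\cdot y}.$$

For Gaussian $f$, this is a value of a Riemann theta function. The fourth-moment bound below is a product version of the design property of random lattice states (Conrad et al., 2025).

**Lemma 12.** *For Schwartz functions, $\mathbb E\,\xi(f)\overline{\xi(f')}=\langle f,f'\rangle$ and $\mathbb E|\xi(f)|^4\le2^\ell\|f\|^4$. Suppose $f(u)=\exp(\pi iu^\top\tau u+z^\top u+c)$ has unit norm, and $\tau,(\operatorname{Im}\tau)^{-1},z,c$ are bounded by $2^P$. For fixed $\ell$, one can compute $\xi(f)$ to within $2^{-P}$ in expected time polynomial in $P$.*

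*Proof.* Appendix A.5. ∎

Attach independent copies $\xi_t$ to the points of a Poisson process of intensity $\iota$ on $\mathbb R^I$, and put $\Xi(F)=\iota^{-1/2}\sum_t\xi_t(F(t))$. The moment formulas for Poisson sums give

$$\mathbb E\,\Xi(F)\overline{\Xi(F')}=\langle F,F'\rangle,\qquad \mathbb E|\Xi(F)|^4\le2\|F\|^4+\frac{2^\ell}{\iota}\int\|F(t)\|^4dt.\tag{5}$$

The first identity extends $\Xi$ to all square-integrable $F$, and the inequality persists by Fatou's lemma. Our features have the form

$$\phi(so)=\Xi(U(s)f),\qquad s\in S,\tag{6}$$

where the random *seed* $(U,f,\iota)$ plays the role of the frequency in Result 2.

In the next theorem, *time* is the expected number of bit operations after the seed is drawn, with real inputs supplied to any requested precision. Producing $P$ digits costs a further factor polynomial in $P$.

**Theorem 13.** *There are $C$ and $p$, depending only on $X$, such that the following hold for every continuous stationary kernel $k$. Write $R=1+d(o,x)$.*

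*(a) There is an unbiased feature with $\mathbb E|\phi(x)|^4\le3$ for all $x$. For each $\delta>0$, it can be evaluated with mean-square error at most $\delta^2$ in time $C_{k,\delta}R^p$.*

*(b) For each $0<\varepsilon\le1$, there is a feature with bias at most $\varepsilon$ and $\mathbb E|\phi(x)|^4\le3$ for all $x$, which can be evaluated in time $C(R/\varepsilon)^p$.*

*Proof.* Appendix A.6. ∎

## 5 Examples

**Hyperbolic space.** In the upper half-space model, $V=\mathbb R^{n-1}$ and

$$E_{(v,y)}(\lambda,u)=\Big(\frac{y}{y^2+\|u-v\|^2}\Big)^{(n-1)/2+i\lambda}.$$

The operator $T_0$ is a single Haar filter, and $\mathcal I$ indexes the dyadic cubes of the boundary.

**Positive definite matrices.** For $D\times D$ matrices of unit determinant, $V$ is the unit lower triangular group and the $Y_j$ are the subdiagonal matrix units. Writing $\Delta_j$ for the leading principal minors,

$$E_x(\lambda,u)=\prod_{j=1}^{D-1}\Delta_j(u^\top x^{-1}u)^{-(1+i(\lambda_j-\lambda_{j+1}))/2}.$$

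To allow arbitrary determinants in Corollary 9, draw a Euclidean frequency jointly with $\lambda$, and multiply by the corresponding Fourier feature of $\log\det x$.

## 6 Conclusion

The Monte Carlo rate for positive semi-definite kernel approximation can be attained uniformly on every non-compact symmetric space, without paying for its exponential volume growth. Wavelets do this explicitly for tempered kernels, with optimal variance, and theta functions extend it to all continuous stationary kernels. Our results leave open whether the cost can be polynomial in the dimension, and whether the general seed can be computed efficiently from the spectral measure.

## Appendix A. Proofs

### A.1 The Localized Expansion

In this subsection, the exponents $C$ and $1/c$ may change from line to line, and are bounded by a fixed power of $n$. We repeatedly use that coordinates of products in $V$ are polynomials of degree at most $m$.

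**Proof of Proposition 3.** For $v\in V$, $b\in A$, and real $\lambda$, the operator

$$U(vb)f(u)=e^{(i\lambda+\rho)\log b}f(b^{-1}v^{-1}ub)$$

is unitary on $L^2(V)$, and $E_{sx}=U(s)E_x$ for $s\in VA$. The operator $T_0$ commutes with $U(V)$, and $T_t=U(b_t)T_0U(b_t)^{-1}$.

On each line $\tau\mapsto u\exp(\tau Y_j)$, the operator $D_{j,t}$ is a Fourier multiplier of squared modulus $\operatorname{sinc}^2(2^{t-1}\zeta)-\operatorname{sinc}^2(2^t\zeta)$. Summed over $t$, this telescopes to $1$. Applying this $r$ times gives $\sum_t\|T_tf\|^2=\|f\|^2$. For $z=b_t\gamma$ we have

$$\Psi_{z^{-1}x}(\lambda,u)=\big(U(b_t)^{-1}T_tE_x\big)(\lambda,\gamma u).$$

Since the tiles partition $V$, the map $E_x\mapsto(\Psi_{z^{-1}x})_z$ is the restriction of a linear isometry, for each $\lambda$. Integrating (2) against $\mu_k$ proves the claim. ∎

For $B\ge2$, call $f$ *$B$-admissible* if

$$f(u)=\int E_{bo}(\lambda,uv)\,d\varsigma(v),$$

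where $\lambda$ is real, $|\lambda|\le B$, $b\in A$, $\|\operatorname{Ad}b\|\le B$, and $\varsigma$ is a signed measure on $\{|v|\le B\}$ of total variation at most one.

**Lemma 14.** *If $f$ is $B$-admissible, $\varrho\ge1$, and $t\in\mathbb Z$, then*

$$\|1_{|u|>\varrho}f\|\lesssim B^C\varrho^{-c},\qquad\|D_{j,t}f\|\lesssim B^C2^{-c|t|}.$$

*Proof.* Let $e_0$ be a unit vector spanning $\wedge^m\mathfrak n\subset\wedge^m\mathfrak g$, with the norm given by the Cartan involution. The Iwasawa decomposition gives $|E_o(\lambda,u)|^{-2}=\|\operatorname{Ad}(u)e_0\|$. Grading by height gives an orthogonal decomposition

$$\operatorname{Ad}(u)e_0=e_0+\sum_{i\ge1}e_i(u),$$

where $e_i$ is homogeneous of degree $i$ under the height dilations of $V$. If all $e_i(u)$ vanish, then $u$ normalizes $\mathfrak n$, so $u$ is the identity. By compactness and homogeneity, $\|\operatorname{Ad}(u)e_0\|\gtrsim|u|^{1/m}$. Also $|E_o|\le1$.

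The integral $\int|E_o|^{3/2}du$ is finite, being Harish-Chandra's $c$-function integral at $i\lambda=\rho/2$ (Helgason, 2000, Chapter IV, §6). Hence $\int_{|u|>\varrho}|E_o|^2\lesssim\varrho^{-1/(4m)}$. The substitution $u'=b^{-1}uvb$, for which $|u|\lesssim(B(1+|u'|))^C$, now proves the first bound.

The map $a$ is Lipschitz, because it is equivariant under the transitive isometric action of $NA$. Left-invariant metrics on $V$ have polynomial coefficients. Therefore

$$|\nabla_{\lambda,u}E_{bo}(\lambda,u)|\lesssim\big(B(1+|u|)\big)^C.\tag{7}$$

For $t\ge0$, each line $u\exp(\mathbb RY_j)$ meets $\{|u|\le\varrho\}$ in length at most $2\varrho$. By Young's inequality and Cauchy–Schwarz on each line,

$$\|D_{j,t}f\|\lesssim(\varrho2^{-t})^{1/2}+B^C\varrho^{-c}.$$

For $t<0$, the filter has mean zero, so (7) gives $|D_{j,t}f|\lesssim2^t(B\varrho)^C$ on $\{|u|\le\varrho\}$. Since $D_{j,t}f$ is itself $O(B^m)$-admissible,

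$$\|D_{j,t}f\|\lesssim2^t(B\varrho)^C+B^C\varrho^{-c}.$$

In both cases, take $\varrho$ to be a small power of $2^{|t|}$. ∎

**Proof of Theorem 4.** By Proposition 3, $\phi$ is circular Gaussian with covariance $k$. Thus $\mathbb E|\phi(x)\overline{\phi(y)}|^2=1+|k(x,y)|^2$, which gives the variance.

Use the notation of Algorithm 5. With $G_s=T_0E_{b_s^{-1}bo}$ and $w=b_s^{-1}v^{-1}b_s\gamma$, we have

$$\Psi_{z^{-1}x}(\lambda,u)=G_s(\lambda,wu).$$

For fixed $s$, the sets $wQ$ partition $V$. We bound four errors in $L^2$.

*Frequency.* Discarding $\lambda\notin[-\Lambda,\Lambda)^r$ costs at most $\delta/2$. Fix one of the remaining $\lambda$.

*Scale.* Let $s'$ and $s''$ be the largest $|s_j|$ in the first and second class. We have $\|G_s\|=\|T_sE_{bo}\|$. The filters are contractions and commute within each class, and the output of the first class is $O(\Lambda2^{ms'})$-admissible. Lemma 14 gives

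$$\|G_s\|\lesssim\Lambda^C\min\big(2^{-cs'},\,2^{Cs'-cs''}\big).$$

Use the first bound if $s'\ge cs''/(2C)$, and the second otherwise. With a new $c$, this yields $\|G_s\|\lesssim\Lambda^C2^{-c|s|}$. Discarding $|s|>s_0=C\log(\Lambda/\delta)+O(1)$ costs at most $\delta/6$.

*Location.* The retained $G_s$ are $O(\Lambda2^{ms_0})$-admissible. If $|w|>\varrho$, then $1+|wu|\gtrsim\varrho^{1/m}$ on $Q$. By Lemma 14, some $\varrho\lesssim(\Lambda/\delta)^C$ makes the total error from these tiles at most $\delta/6$. For each $s$, at most $(2\varrho+1)^m$ tiles remain, and they can be listed one coordinate at a time.

*Discretization.* By (7), the remaining integrands are $O((\Lambda/\delta)^C)$-Lipschitz in $\lambda$, in $u$, and in the filter variables on each orthant. A dyadic mesh with $\eta^{-1}\lesssim(\Lambda/\delta)^C$, for a larger $C$, costs at most $\delta/6$.

The errors sum to $\delta$. The operation count is $O((\Lambda/\delta)^C)$ and does not involve $t$ or $v$. ∎

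**Proof of Proposition 6.** We have $|k|\le\pi^{(0)}$, which vanishes at infinity. So for any $M$ there are $M$ points whose pairwise correlations are at most $M^{-1/2}$ in modulus. Their kernel matrix has $\|\mathbf K\|_F^2\le2M$, whereas

$$\mathbb E\|\hat{\mathbf K}\|_F^2\ge\mathbb E(\operatorname{tr}\hat{\mathbf K})^2/L\ge M^2/L.$$

Some entry has variance at least $1/L-2/M$. Let $M\to\infty$. ∎

### A.2 Proof of Lemma 8

Put $\kappa=|\operatorname{Re}\lambda|$. We first show that, at every distance $d=d(x,y)$,

$$|\pi^{(\lambda)}(x,y)|\lesssim\big(\kappa\min(1,d)\big)^{-1/6}.\tag{8}$$

For $d\le1$, this follows from Result 7. Otherwise take $y=o$. The orbit $Hx$ is connected and has circumcenter $o$, so it contains points $x_j$ with $d(x,x_j)=j/M$ for $1\le j\le M=\lceil\kappa^{1/3}\rceil$. They all have the same correlation with $o$. Cauchy–Schwarz and Result 7 give

$$|\pi^{(\lambda)}(x,o)|^2\le M^{-2}\sum_{i,j}|\pi^{(\lambda)}(x_i,x_j)|\lesssim M^{-1}+(M/\kappa)^{1/2},$$

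which proves (8).

Let $\Omega=\exp([0,\eta)^m)\exp([0,\eta)^r)\subset VA$. Take $z=b\gamma$, where $\log b$ and $\log\gamma$ range over independent uniformly shifted grids of mesh $\eta$. As in Section 3.1, the cells $z\Omega o$ partition $X$. Rounding one coordinate at a time shows that a fixed point is uniformly distributed in the coordinates of its cell. Two points at distance $d$ are therefore separated with probability $O(\min(1,d/\eta))$.

Give each cell an independent uniform phase $w_z$ and a uniform $h_z\in H$. On that cell, set

$$\phi(x)=w_z\exp\big(i(\operatorname{Re}\lambda)\,a(h_zz^{-1}x)\big).$$

Here $|a(h_zz^{-1}x)|\lesssim\eta$. By (1), the covariance conditional on the partition is $\pi^{(\lambda)}(x,y)+O(\eta)$ within a cell, and zero across cells. By (8), the bias is $O(\eta+(\kappa\eta)^{-1/6})=O(\eta)$. ∎

### A.3 Proof of Proposition 10

We have $k(x,y)=\langle g_x,g_y\rangle$ for $g_x(u)=\pi^{-3/2}e^{-u^\top xu/2}$ in $L^2(\mathbb R^6)$. Consider $x=TP+T^{-1}(I-P)$, where $P$ is a rank-three orthogonal projection. Then $d(o,x)$ is proportional to $\log T$. If two such projections have principal angles $\theta_i$, then

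$$k(x,y)^{-2}=\prod_{i=1}^3\Big(1+\tfrac14(T-T^{-1})^2\sin^2\theta_i\Big).$$

The Grassmannian has dimension nine. A $T^{-5/6}$-separated family thus gives $\gtrsim T^{15/2}$ points with pairwise correlations at most $\gamma\lesssim T^{-1/6}$.

Since $\langle(-\Delta+\|u\|^2)g_x,g_x\rangle\le6T$, these $g_x$ lie within $1/4$ of the span of $O(T^6)$ Hermite functions. The map $g_x\mapsto\psi(x)=(\psi_j(x))_j$ extends to a contraction. So the $\psi(x)$ lie within $1/4$ of the range of an orthogonal projection $F$ of rank $O(T^6)$.

Suppose each of these points has a set $J$ of at most $s$ indices carrying half of its variance. Then $|\langle1_J\psi(x),F\psi(x)\rangle|\ge1/4$. Hence we can assign to $x$ an index $j$ with $|\psi_j(x)|\ge1/(4s)$ and $\|Fe_j\|\ge1/(4s)$.

Only $O(s^2T^6)$ indices satisfy the latter inequality. If an index is assigned to $M$ points, bounding the norm of their Gram matrix gives $M/(16s^2)\le1+M\gamma$. Thus either $32s^2\gamma>1$, or always $M\le32s^2$ and $T^{15/2}\lesssim s^4T^6$. In both cases $s\gtrsim T^{1/12}$. ∎

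### A.4 Proof of Proposition 11

Let $\mathfrak g^{(i)}$ be generated by $\bigcap_{j\le i}\ker\beta_j\subseteq\mathfrak a$ and the root spaces of $\Sigma_i$. Let $\mathfrak l_i$ be the simple ideal of $\mathfrak g^{(i-1)}$ containing $\mathfrak z_i=\mathfrak g_{\beta_i}$. Let $\beta_i^\sharp$ be half the coroot of $\beta_i$.

On $\beta_i^\sharp$, the positive roots of $\Sigma_{i-1}$ take the values $0$, $\frac12$, and $1$, the last only for $\beta_i$. Let $\mathfrak w_i$ be the sum of the root spaces with value $\frac12$. The algebra $\mathfrak g^{(i)}$ preserves $\mathfrak w_i$ and centralizes $\beta_i^\sharp$ and $\mathfrak z_i$. With $\mathfrak s_i=\mathfrak g^{(i)}\cap(\mathfrak a+\mathfrak n)$,

$$\mathfrak s_{i-1}=\mathfrak s_i\ltimes(\mathbb R\beta_i^\sharp+\mathfrak w_i+\mathfrak z_i).$$

In particular, each corresponding group $S_i$ is a quotient of $S$.

A unit vector $\theta\in\mathfrak z_i^*$ is Killing-dual to an element of $\mathfrak g_{-\beta_i}$. This element lies in a Cartan-stable $\mathfrak{sl}_2$, which acts on the sum of $\mathfrak w_i$ and its opposite by standard representations. After scaling norms, there is therefore an isometry $\mathfrak w_i\cong\mathbb R^{2\ell_i}$ carrying $\theta([\cdot,\cdot])$ to the standard symplectic form. Let $\omega_\theta$ be the Schrödinger representation with central character $e^{i\theta}$, extended to $\mathfrak g^{(i)}$ by the metaplectic representation.

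We integrate $\mathfrak g^{(i)}$ to a group $G_i$ that is a product of a vector group and simple groups with finite center. After passing to a finite cover, $G_i$ maps to $G_{i-1}$ and all $\omega_\theta$ are defined on it. For $W\in\mathfrak w_i$, $Z\in\mathfrak z_i$, and $g\in G_i$, set

$$U_{i,\theta}\big(e^{W+Z}g\,e^{\tau\beta_i^\sharp}\big)f(t)=\omega_\theta\big(\exp(e^{t/2}W+e^tZ)\,g\big)f(t+\tau).\tag{9}$$

Let $U_{i,0}$ be the trivial one-dimensional representation.

Take a unitary representation of $G_{i-1}$ and restrict it to the group appearing in (9). On the vectors fixed by $\mathfrak l_i$, it factors through $G_i$. On their complement, $\mathfrak z_i$ has no fixed vectors (Howe and Moore, 1979), so its spectrum is carried by the characters $e^t\theta$, with $t\in\mathbb R$ and $|\theta|=1$. The group preserves $\theta$ and translates $t$.

By Mackey's imprimitivity theorem, this part is a direct integral over $\theta$ of representations induced from $G_i\ltimes\exp(\mathfrak w_i+\mathfrak z_i)$, with central character $e^{i\theta}$. By the Stone–von Neumann theorem, each inducing representation is $\omega_\theta\otimes\Pi_\theta$ for a representation $\Pi_\theta$ of $G_i$. Since $\beta_i^\sharp$ centralizes $G_i$, the induced representation is $U_{i,\theta}\otimes\Pi_\theta$.

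Repeat this for $i=1,\dots,q$, and diagonalize the final representation of the abelian group $G_q$. The components are

$$U=\chi\otimes\bigotimes_iU_{i,\theta_i},$$

where $\chi$ is a character. These have the form (4), with $I=\{i:\theta_i\ne0\}$. ∎

Starting from $\Pi_0=\Pi$, the operators $1\otimes\Pi_\theta$ at stage $i$ define a representation $\Pi_i$ of $G_i$ on the original Hilbert space. It commutes with all operators on the first $i$ tensor factors. We use these *residual representations* below.

### A.5 Proof of Lemma 12

Given $g$, the covariance identity is Parseval's theorem. The Fourier coefficients of $|\xi(f)|^2$ in $(u,y)$ have moduli $|\langle M_zf,f\rangle|$, $z\in g^{-1}\mathbb Z^{2\ell}$. Applying Parseval's theorem again, and the mean value theorem of Siegel (1945) in each plane,

$$\mathbb E|\xi(f)|^4=\sum_{K\subseteq\{1,\dots,\ell\}}\int_{\mathbb R^{2K}}|\langle M_zf,f\rangle|^2dz.$$

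By Plancherel's theorem, each integral equals

$$\iint\Big|\int f(u_K,u')\overline{f(\tilde u_K,u')}\,du'\Big|^2du_K\,d\tilde u_K\le\|f\|^4.$$

For evaluation, $\xi(f)$ is the sum over $\mathbb Z^\ell$ of a unit-norm Gaussian. All moments of $\log\|g\|$ are finite, so we absorb this quantity into $P$. We use Siegel's reduction (Deconinck et al., 2004). Let $\tau$ be the current matrix and $Y=\operatorname{Im}\tau$.

Choose a reduced basis of $\mathbb Z^\ell$ whose first vector is shortest for $Y$. In fixed dimension, this takes polynomial time (Lenstra et al., 1982). Reduce $\operatorname{Re}\tau$ modulo one to entries in $[-\frac12,\frac12]$, adjusting the linear term. If $Y_{11}<1/2$, apply Poisson summation in the first variable and repeat.

Each round preserves the sum and the norm of the Gaussian, and multiplies $\det Y$ by $|\tau_{11}|^{-2}\ge2$. It also preserves the isometry class of the lattice $Y^{-1/2}(\mathbb Z^\ell+\tau\mathbb Z^\ell)$, whose shortest vector has length at least $2^{-O(P)}$. Its sublattice $Y^{-1/2}\mathbb Z^\ell$ has covolume $(\det Y)^{-1/2}$, so Minkowski's theorem gives $\det Y\le2^{O(P)}$ throughout.

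There are thus $O(P)$ rounds, requiring polynomial precision. At the end, the integer points are $2^{-1/2}$-separated for $Y$. Only the $O(P^{\ell/2})$ points within distance $O(\sqrt P)$ of the center of the Gaussian are needed. ∎

### A.6 Proof of Theorem 13

Write $\|v\|_j$ for the Sobolev norm of order $j$ in a unitary representation. We use two standard estimates.

First, suppose $\mu_k$ is carried by $|\lambda|\le\Lambda$, with $\Lambda\ge1$. Then $k(go,g'o)=\langle\Pi(g)v,\Pi(g')v\rangle$ for a smooth $H$-fixed unit vector with

$$\|v\|_j\le C_j\Lambda^{2j}.\tag{10}$$

This follows from the elliptic estimate of Nelson (1959), since his Laplacian acts on $H$-fixed vectors as the Casimir operator.

Second, let $\Pi$ be a representation without invariant vectors of a connected simple group with finite center and real rank at least two. Then

$$|\langle\Pi(g)v,v\rangle|\le C\|\operatorname{Ad}g\|^{-c}\|v\|_j^2,\tag{11}$$

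with $C,c,j$ depending only on the group (Cowling, 1979; Katok and Spatzier, 1994, Section 3).

**Part (a).** Split $\mu_k$ into countably many pieces of bounded support, and draw one according to its mass. This reduces us to a smooth vector $v$. By Proposition 11, $v=\int^\oplus v_\varpi\,d\varpi$. Draw the label $\varpi$ with density $\|v_\varpi\|^2$, and let $f=v_\varpi/\|v_\varpi\|$. By (5), the feature (6) is unbiased.

Put $v'=\prod_i(1-d\Pi(\beta_i^\sharp))v$. Then

$$v=\int_{\tau\ge0}e^{-\sum_i\tau_i}\,\Pi\big(\exp\textstyle\sum_i\tau_i\beta_i^\sharp\big)v'\,d\tau.$$

By (4) and Cauchy–Schwarz, $\operatorname{ess\,sup}_t\|v_\varpi(t)\|\le\|v'_\varpi\|<\infty$ for almost every $\varpi$. Choose $\iota=2^\ell\operatorname{ess\,sup}_t\|f(t)\|^2$. Since $U(s)$ only translates the function $t\mapsto\|f(t)\|$, (5) bounds the fourth moment by $3$ at every point.

Compactly supported step functions whose values are finite sums of Gaussians are dense. Hence there is $M=M(k,\delta)$ with the following property. With probability at least $1-\delta^2/2$, $f$ is within $\delta/2$ of such a function $\tilde f$, and $M$ bounds $\iota$, the frequency of $\chi$, and the number and parameters of the terms of $\tilde f$. Otherwise set $\tilde f=0$.

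Replacing $f$ by $\tilde f$ in (6) gives mean-square error $\mathbb E\|f-\tilde f\|^2\le\delta^2$, at every point. The expected number of theta functions in the resulting sum does not depend on $x$. For fixed $M$, their parameters grow at most exponentially in $R$, so Lemma 12 applies.

**Part (b).** Let $\delta$ be a small multiple of $\varepsilon$. Below, $B$ denotes bounds of the form $O(\delta^{-C})$, with $C$ depending only on $X$.

It suffices to obtain bias $O(\delta)$ and fourth moment $O(1)$. Indeed, a normalized sum of $M$ independent copies with uniform phases has the same covariance, and fourth moment at most $2+O(\delta)+O(1/M)$.

Draw $\lambda\sim\mu_k$, and multiply independent features over the simple factors. We may thus assume that $G$ is simple and that $k=\pi^{(\lambda)}$ is not constant. These kernels vanish at infinity, so rounding to a countable uniformly dense subfamily settles any question of measurability. By Lemma 8, we may also assume $|\operatorname{Re}\lambda|\le\delta^{-7}$.

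*Step 1: slowly decaying kernels.* In rank at least two, (10) and (11) give

$$|k(x,y)|\,d(x,y)\le B.\tag{12}$$

In rank one, normalize the short root to have length one. Either $\lambda$ is real, or we may take $i\lambda+\rho=\nu\in(0,\rho)$. The standard bound $|\pi^{(\lambda)}|\lesssim(1+d)e^{(|\operatorname{Im}\lambda|-\rho)d}$ gives (12) unless $\nu<\delta$. We treat that case directly.

Since $a(hx)\ge-d(o,x)$, (1) gives $k\ge e^{-\nu d}$. Take $y=o$ and $x=bo$ with $\log b=-d$ in (2). Using $|E_o|\le1$ and Hölder's inequality,

$$k\le e^{-\nu d}\int|E_o(0,u)|^{2-\nu/\rho}du=e^{-\nu d}(1+O(\nu)).$$

Let $c_t\in A$ dilate $V$ by $e^t$. For $x=vc_ho$ and $y=v'c_{h'}o$, the rank-one distance formula gives

$$d(x,y)=2h^*-h-h'+O(1),\qquad h^*=\max\big(h,h',\log\|v^{-1}v'\|_{\rm hom}\big),$$

where $\|\cdot\|_{\rm hom}$ is a homogeneous norm.

Take a Poisson process of rate $2\nu$ on $\mathbb R$. Give each point $t$ an independent randomly shifted unit tiling of $V$, with uniform phases on its tiles. Let $w_t(v)$ be the phase of the tile containing $c_t^{-1}vc_t$, and set

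$$\phi(x)=\sum_{t>h}e^{-\nu(t-h)}w_t(v).$$

Let $p_t$ be the probability that $v$ and $v'$ share a tile at level $t$. For $t>\max(h,h')$, we have $1-p_t\lesssim e^{h^*-t}$, and $p_t=0$ if $t<h^*-O(1)$. The covariance is therefore

$$2\nu\int_{\max(h,h')}^\infty e^{-\nu(2t-h-h')}p_t\,dt=e^{-\nu d(x,y)}+O(\nu).$$

The fourth moment is $5/2$. Truncating at $\nu(t-h)\le\log(1/\delta)$ adds bias $O(\delta)$ and leaves $O(\log(1/\delta))$ expected terms. From now on, assume (12).

*Step 2: stages of rank at least two.* These are the first $q'$ stages of the cascade. We construct vectors $v_0=v,v_1,\dots,v_{q'}$ with $\|v_i-v_{i-1}\|\le\delta$ and the following regularity. Consider the generators of $\Pi_i$, together with the operators $\partial_{t_j}$, position, and momentum on the factors $j\le i$. Every monomial of fixed degree in these operators maps $v_i$ to a vector of norm at most $B$. For $i=0$, this is (10).

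On the part with $\theta_i\ne0$, an element $Z\in\mathfrak z_i$ acts under $\Pi_{i-1}$ by $ie^{t_i}\theta_i(Z)$. Hence $\|1_{t_i>T}v_{i-1}\|\le Be^{-T}$. For the other tail, fix a unit $Z$ and average $\Pi_{i-1}(\exp(e^TuZ))$ over a standard normal $u$. The resulting multiplier is non-negative, and at least $e^{-1/2}$ on $\{t_i<-T\}$. Applying (11) to $\mathfrak l_i$ gives $\|1_{t_i<-T}v_{i-1}\|\le Be^{-cT}$.

So we may take $T=O(\log(1/\delta))$, and obtain $v_i$ by multiplying by a smooth cutoff equal to one on $|t_i|\le T$ and zero on $|t_i|\ge2T$. The part with $\theta_i=0$ is left unchanged. By (9):

- $\partial_{t_i}=d\Pi_{i-1}(\beta_i^\sharp)$;
- position and momentum are bounded linear combinations of the operators $e^{-t_i/2}d\Pi_{i-1}(W)$, $W\in\mathfrak w_i$;
- $d\Pi_i(Y)-d\Pi_{i-1}(Y)$ is quadratic in position and momentum, with bounded coefficients.

The product rule now gives the required regularity, with a loss of $e^{O(T)}\le B$. Write $v'=v_{q'}$ and $\Pi'=\Pi_{q'}$.

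*Step 3: stages of rank one.* Here $\mathfrak g^{(i)}$ centralizes $\mathfrak l_i$, so $\Pi_i$ is a restriction of $\Pi'$. Thus $\partial_{t_i}v'$, $e^{t_i}v'$, and $v'$ multiplied by the frequency of $\chi$ all have norm at most $B$. Moreover $\mathfrak w_i=0$, except when the root system has type $BC$ and $i=q$. In that case we must still localize the last factor in position and momentum, on the part with $\theta_q\neq0$.

Let $\kappa$ be a centered real unit-norm Gaussian of width $D\ge1$, and put

$$K_z=\kappa\big(\tfrac{1}{2\pi i}\nabla-z_2\big)\,\kappa(u-z_1).$$

The map $f\mapsto(M_z^{-1}K_zf)_z$ is an isometry, and position and momentum have norm $O(D)$ on its image. Also

$$\int K_z^*M_wK_z\,dz=e^{-c|w|^2/D^2}M_w.$$

Apply this isometry to $v'$, add $z$ to the label, and replace $J$ by $M_z^{-1}JM_z$, which differs from $J$ by a scalar phase. The other bounds are unaffected.

We check that the kernel changes little. Let $g=e^{W+Z_0}b$ be the $\mathfrak l_q$-component of $s$. Then $\Pi(s)$ is $\Pi'(g)$ times a unitary commuting with $\Pi'(\exp\mathfrak l_q)$. The new matrix coefficient is

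$$\big\langle e^{-ce^{t_q}|W|^2/D^2}\Pi(s)v',v'\big\rangle=\mathbb E_Z\big\langle\Pi'(e^Z)\Pi(s)v',v'\big\rangle,$$

where $Z$ is an isotropic Cauchy vector in $\mathfrak z_q$ of scale $c|W|^2/D^2$, and $e^{t_q}$ is read as zero where $\theta_q=0$. For $W\ne0$, we claim that

$$Z=Y_1+\operatorname{Ad}(g)Y_2,\qquad Y_1,Y_2\in\mathfrak l_q,\qquad|Y_1|+|Y_2|\lesssim|Z|/|W|^2.\tag{13}$$

Granting this for each $e^{\tau Z}g$, the derivative of $\langle\Pi'(e^{\tau Z})\Pi(s)v',v'\rangle$ in $\tau$ is at most $B|Z|/|W|^2$. The change in the kernel is then at most $\mathbb E\min(2,B|Z|/|W|^2)\lesssim\sqrt B/D$, uniformly in $s$. Take $D=B/\delta$.

To prove (13), work in the rank-one space of $\mathfrak l_q$. A point $y=g'o$ defines the norm $|Y|_y=|\operatorname{Ad}(g')^{-1}Y|$, and $|Z|_y=e^{-\beta_qa(y)}|Z|$. Let $y$ maximize $\beta_qa$ on the geodesic from $o$ to $go$. By negative curvature, $\beta_qa$ decreases linearly away from $y$, up to an additive constant. The $W$-coordinate moves with speed $O(e^{\beta_qa/2})$. Hence $|W|^2\lesssim e^{\beta_qa(y)}$, and so $|Z|_y\lesssim|Z|/|W|^2$.

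Split $Z$ into eigenvectors of the generator of translation along this geodesic. They are orthogonal for $|\cdot|_y$, and the norm of each is monotone along the geodesic. Each therefore has norm at most $|Z|_y$ at one of the two endpoints. Grouping them accordingly proves (13).

*Step 4: localization in $t$.* Let $\kappa_1\in L^2(\mathbb R^q)$ be a smooth unit vector supported in $[0,D]^q$, with $\|\nabla\kappa_1\|\lesssim1/D$ and $D=B/\delta$. Tensor the current vector with $\kappa_1$, letting $S$ translate the new variable $t'$ by $\beta(s)$. This multiplies the kernel by $1+O(\min(1,d/D))$. By (12), the additional bias is $O(\delta)$.

For $i\in I$, the difference $t_i-t'_i$ is invariant under $S$, so we add it to the label. Each component again has the form (4), now in the variable $t'\in\mathbb R^q$, and is supported in $[0,D]^q$.

*Step 5: discretization.* The $t'$-gradient, position, and momentum of the current vector have norm at most $B$. Averaging over cubes of side $\eta$ in $t'$ changes it by $O(\eta B)$.

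Let $g_z=M_zg_0$, with $g_0$ the standard unit-norm Gaussian. Then $f=\int\langle f,g_z\rangle g_z\,dz$, and

$$\int|z|^2|\langle f,g_z\rangle|^2dz\lesssim\|f\|^2+\|uf\|^2+\|\nabla f\|^2.$$

Restricting the first integral to $|z|\le B/\delta$ costs $O(\delta)$. Rounding $z$ to a grid of mesh $\eta$ then costs at most $\eta B$ in operator norm, for a larger $B$. With $\eta=\delta/B$, we obtain a linear map $F$ of norm at most $2$ that moves the vector by $O(\delta)$. Its outputs are step functions with at most $B$ steps, each a sum of at most $B$ Gaussians.

Let $v_\varpi$ be the components of the vector from Step 4, whose norm is at most one. Draw $\varpi$ with density $\|v_\varpi\|^2$, and set $\phi=0$ with the remaining probability. Use (6) with $f=Fv_\varpi/\|v_\varpi\|$ and $\iota=\eta^{-q}$. By unitarity and (5), the bias is $O(\delta)$. Since $\sup_t\|f(t)\|^2\le4\eta^{-q}$, the fourth moment is $O(1)$. At every point, the expected number of theta functions is at most $B$.

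Finally, $J$ depends on the label through the unit vectors $\theta_i$ with their frames, the frequency of $\chi$, and the quantities $e^{(t_i-t_i')/2}$ and $e^{(t_q-t_q')/2}z$. All have mean square at most $B$. For the last, this holds because $e^{t_q/2}$ times position or momentum is a bounded combination of generators of $\Pi'$. Discarding labels for which one of them exceeds $B/\delta$ adds bias $O(\delta)$. The relevant Poisson points satisfy $|t'|\lesssim D+R$, so all Gaussians have parameters at most $\exp(O(B+R))$. Lemma 12 completes the proof. ∎
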